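\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\toD}{\overset{D}{\longrightarrow}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Harmonic measure and nonlinear functionals]{Harmonic measure and limit theorems for nonlinear functionals of Hilbert space-valued Gaussian linear processes}
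\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_k=\sum_{j\ge0}(j+1)^{-N}\varepsilon_{k-j}$, where the $\varepsilon_k$ are independent, identically distributed centred Gaussian elements of a Hilbert space and $N$ is a bounded operator with spectrum in the half-plane $\re z>\frac12$. We study the partial sums of $F(X_k)$ for maps $F$ of H\"older smoothness $s$ and Hermite rank $m$. They are governed by an exponent $\kappa(m,s)$, which is computed from the harmonic measure of the spectrum. If $\kappa>\frac12$, the functional central limit theorem holds. If $\kappa<\frac12$, the largest possible Hurst exponent, over all such maps and innovations, is exactly $1-\kappa$. The scaling bounds of Breuer--Major and Dobrushin--Major--Taqqu remain valid for all H\"older maps and all Gaussian innovations if and only if the spectrum has logarithmic capacity zero. Otherwise, for suitable innovations and below an explicit critical smoothness, bounded functionals converge to Hermite processes whose memory parameter lies outside the spectrum.
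\end{abstract}
\maketitle

\section{Introduction}
Let $\Hi$ be a real separable Hilbert space, let $N\in L(\Hi)$, and let $(\varepsilon_k)_{k\in\Z}$ be independent, identically distributed centred Gaussian elements of $\Hi$. This paper concerns nonlinear functionals of the linear process
\begin{equation}\label{process}
X_k=\sum_{j=0}^\infty (j+1)^{-N}\varepsilon_{k-j},\qquad k\in\Z .
\end{equation}
We write $\Sigma$ for the spectrum of $N$ on the complexification $\Hi_\C$ and assume throughout that
\[
b:=\min_{z\in\Sigma}\re z-\tfrac12>0 .
\]
Then $\|j^{-N}\|_{op}=j^{-1/2-b+o(1)}$, and the series converges in mean square. The operator need not be normal. A complex Hilbert space is regarded as a real one, in which case $\Sigma$ is the union of the usual spectrum and its complex conjugate. For a map $F$ from $\Hi$ into a separable Hilbert space $\V$ we put $Y_k=F(X_k)-EF(X_0)$ and consider
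\[
S_n(F)=\sum_{k=1}^nY_k,\qquad
\zeta_n(F)(t)=S_{\lfloor nt\rfloor}(F)+(nt-\lfloor nt\rfloor)Y_{\lfloor nt\rfloor+1},\quad t\in[0,1].
\]

The linear theory of such processes is due to \citet{RS} for self-adjoint operators, to \citet{CR13,CR14} for multiplication operators, and to \citet{D18} for normal operators. In finite dimensions the nonlinear theory rests on the following notion.

\begin{definition}
The Hermite rank of $F$ is the smallest $m\ge1$ such that $F(X_0)$ has a non-zero component in the Wiener chaos of order $m$. It is infinite if there is no such $m$.
\end{definition}

If $\dim\Hi<\infty$ and a square-integrable $F$ has rank $m$, then $n^{-1/2}S_n(F)$ is asymptotically normal for $mb>\frac12$. For $mb<\frac12$ the sums are of order at most $n^{1-mb+o(1)}$, and in the scalar case the limit is a Hermite process; see \citet{DM}, \citet{T79}, \citet{BM} and \citet{A94}. We refer to these rates as the \emph{Hermite rank rule}.

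Several extensions to Hilbert spaces are known. \citet{DZ25} treat sample autocovariance operators of \eqref{process} for self-adjoint $N$. \citet{DZ24} prove central limit theorems for general $F$. They assume either that the $m$-th powers of the norms of the autocorrelation operators are summable, or a trace norm condition together with a weighted condition on all Hermite coefficients of $F$. The closest work is \citet{DRZ}, where a non-central limit theorem is obtained for square-integrable $F$. Its main assumption is that one orthonormal basis diagonalizes all spectral density operators, so that the coordinates of the process are independent sequences. In that setting the Hermite rank rule continues to bound the scaling.

We make no diagonalization assumption, and we show that the rule is then false in general. For H\"older functionals we determine what replaces it. Let $\omega(z)$ be the probability that planar Brownian motion started at $z$ reaches $\Sigma$ before the line $\re z=\frac12$. For a functional of smoothness $s$ and rank $m$, the spectrum has to be enlarged by the set where $\omega\ge s/m$, and $mb$ has to be replaced by $m$ times the distance of the enlarged set from that line. We call this number $\kappa(m,s)$. We prove the corresponding upper bounds and the functional central limit theorem for all Gaussian innovations. We also show that for every $N$ there are innovations for which the exponent $1-\kappa$ is attained whenever $\kappa<\frac12$. Two consequences follow. The Hermite rank rule holds for all H\"older functionals and all Gaussian innovations exactly when $\Sigma$ has capacity zero. And a Gaussian process with absolutely summable coefficients can have bounded H\"older functionals with long memory, which cannot happen in finite dimensions.

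The mechanism is easiest to see when $\varepsilon_k=\xi_kv$ with scalar $\xi_k$. Then $X_k=\mathcal D_k(N)v$, where $\mathcal D_k(z)=\sum_j(j+1)^{-z}\xi_{k-j}$ is a random Dirichlet series. A single observation $X_k$ can reveal $\mathcal D_k$ on $\Sigma$, and hence, by analytic continuation, at a point $z_0$ to the left of $\Sigma$. The sequence $\mathcal D_k(z_0)$ has longer memory than any continuous linear functional of $X_k$, and the continuation is H\"older stable with any exponent below $\omega(z_0)$.

The connection between stable continuation and harmonic measure is classical; see \citet{W35} and \citet{Tr20}. We also use decompositions from real interpolation theory \citep{BL}, the martingale projections of \citet{H79}, and the passage from discrete to continuous multiple integrals of \citet{S82}.

Section \ref{main} contains the main results. In Section \ref{appl} we compute the exponent for convolution and multiplication operators, where it is given by an elliptic function. Section \ref{prel} states the preliminary results, from which the main results are derived in Section \ref{proofs}. The preliminary results are proved in the appendix.

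\section{Main results}\label{main}
We first fix the notation. By the Karhunen--Lo\`eve expansion we may write
\[
\varepsilon_k=\sum_{i\ge1}\xi_{k,i}v_i,\qquad v_i\in\Hi,\quad \sum_i\|v_i\|^2<\infty,
\]
with independent standard normal variables $\xi_{k,i}$. Let $\F_k$ be generated by the $\xi_{j,i}$ with $j\le k$, and let $\|Y\|_2=(E\|Y\|^2)^{1/2}$. The letter $C$ denotes constants which may change from line to line.

Write $s>0$ as $s=r+\alpha$ with an integer $r\ge0$ and $0<\alpha\le1$. The class $C^s(\Hi,\V)$ consists of the $r$ times Fr\'echet differentiable maps which satisfy, for some $C$ and $p\geq 0$,
\[
\|D^rF(x)-D^rF(y)\|_{op}\le C(1+\|x\|+\|y\|)^p\|x-y\|^\alpha .
\]
If $p=0$ and $F,\dots,D^rF$ are bounded, we write $F\in C_b^s(\Hi,\V)$. This is a Banach space with the usual H\"older norm. In particular, $C_b^1$ denotes the bounded Lipschitz maps.

Let $\Pi=\{z\in\C:\re z>\frac12\}$. For a compact set $K\subset\Pi$ and $z\in\Pi$, the harmonic measure $\omega_K(z)$ is the probability that planar Brownian motion started at $z$ visits $K$ before it leaves $\Pi$. Time zero counts, so $\omega_K=1$ on $K$. We put $\omega=\omega_\Sigma$ and define
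\begin{align*}
M(x)&=\sup_{y\in\R}\omega(\tfrac12+x+\ii y),\quad 0<x<b,
&\theta_*&=\sup_{0<x<b}M(x),\\
\beta(\theta)&=\sup\{x\in(0,b):M(x)<\theta\},\quad \theta>0,
&\kappa(m,s)&=m\,\beta(s/m).
\end{align*}
By Lemma \ref{potential}, $\theta_*=0$ if and only if $\Sigma$ has logarithmic capacity zero. Otherwise $M$ is convex and strictly increasing, and $\beta=M^{-1}$ on $(0,\theta_*)$. Hence
\[
\kappa(m,s)=mb\ \text{ for } s\ge m\theta_*,\qquad \kappa(m,s)<mb\ \text{ for } s<m\theta_* .
\]

We begin with the upper bound and the functional central limit theorem.

\begin{theorem}\label{upper}
Let $F\in C^s(\Hi,\V)$ have Hermite rank at least $m$, and let $\kappa=\kappa(m,s)$. Then
\[
\|E(F(X_k)\mid\F_0)-EF(X_0)\|_2=O(k^{-\gamma})\qquad\text{for every }\gamma<\kappa .
\]
\begin{itemize}
\item[(i)] If $\kappa>\frac12$, then $n^{-1/2}\zeta_n(F)$ converges in distribution in $C([0,1],\V)$ to a possibly degenerate Brownian motion.
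\item[(ii)] If $\kappa\le\frac12$, then $\big\|\sup_t\|\zeta_n(F)(t)\|\big\|_2=O(n^{1-\kappa+\eta})$ for every $\eta>0$.
\item[(iii)] If $\kappa<\frac12$, the chaoses of order greater than $m$ contribute $O(n^{1-\kappa-\eta})$ in the same norm, for some $\eta>0$.
\end{itemize}
\end{theorem}

To describe the non-central limits, let $\G=\ell^2$ and let $W_1,W_2,\dots$ be independent two-sided Brownian motions. For $z\in\C$ with $0<m(\re z-\frac12)<\frac12$ and a symmetric tensor $A\in\G^{\otimes m}\otimes\V$, define the multiple Wiener--It\^o integral
\[
Z_{m,z,A}(t)=\sum_{i_1,\dots,i_m}A_{i_1\dots i_m}\int_{\R^m}\int_0^t\prod_{a=1}^m(u-x_a)_+^{-z}\,du\;dW_{i_1}(x_1)\cdots dW_{i_m}(x_m).
\]
Here $\V$ is complex if $z$ is not real. For real $z$ and $A=g^{\otimes m}$ with $g\in\G$, this is a multiple of the usual Hermite process of order $m$ and index $1-m(z-\frac12)$.

Above the critical smoothness $m\theta_*$, a dominant eigenvalue produces the classical limit.

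\begin{theorem}\label{classical}
Suppose that $h=\frac12+b$ is an isolated point of $\Sigma$ and a simple pole of the resolvent, and that no other point of $\Sigma$ has real part $h$. Then $\theta_*<1$. If $mb<\frac12$, $s>m\theta_*$, and $F\in C^s(\Hi,\V)$ has Hermite rank at least $m$, then
\[
n^{mb-1}\zeta_n(F)\toD Z_{m,h,A}\qquad\text{in }C([0,1],\V).
\]
The tensor $A$, which may vanish, is given by \eqref{defA}.
\end{theorem}

The converse results need an assumption on the innovations, since for instance $\varepsilon_0$ might lie in a finite-dimensional invariant subspace. Fix a closed disc $\Delta\subset\Pi$ which contains $\Sigma$ in its interior, and write $\|f\|_K=\max_K|f|$.

\begin{definition}\label{analytic}
A vector $v\in\Hi$ is regular if for every $\theta\in(0,1)$ there is a $C$ such that
\[
\|f\|_\Sigma\le C\|f(N)v\|^\theta\|f\|_\Delta^{1-\theta}\qquad\text{for all $f$ holomorphic on $\Pi$.}
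\]
The innovations are analytic if $v_i=\phi_i(N)v$, where $v$ is regular, the $\phi_i$ are holomorphic on $\Pi$ and real on the real axis, and $\sum_i|\phi_i|^2$ is locally bounded and has no zeros in $\Pi$. We then write $\phi(z)=(\phi_i(z))_{i\ge1}$.
\end{definition}

Every $N$ has a regular vector $v$ (Lemma \ref{regular}), and then $\varepsilon_k=\xi_{k,1}v$ is analytic. Section \ref{appl} contains an example with an injective covariance operator. The next theorem shows that the Hermite rank rule fails below the critical smoothness.

\begin{theorem}\label{anomalous}
Suppose that $\Sigma$ has positive capacity and that the innovations are analytic. Let $m\ge1$, and let $x<\min\{b,\frac1{2m}\}$ be a positive number at which $M$ is differentiable; this excludes at most countably many values. Choose $z_0$ with $\re z_0=\frac12+x$ and $\omega(z_0)=M(x)$. Then for every $0<s<mM(x)$ there is an $F\in C_b^s(\Hi,\C)$ of Hermite rank $m$ such that
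\[
n^{m(z_0-\frac12)-1}\zeta_n(F)\toD Z_{m,z_0,\phi(z_0)^{\otimes m}}\qquad\text{in }C([0,1],\C).
\]
The limit is not zero. If $z_0$ is real, $F$ can be chosen real-valued.
\end{theorem}

In fact the exponent of Theorem \ref{upper} is attained by a generic functional, whatever the capacity of $\Sigma$.

\begin{theorem}\label{generic}
Suppose that the innovations are analytic and that $\kappa(m,s)<\frac12$. In the Banach space of all $F\in C_b^s(\Hi,\R)$ of Hermite rank at least $m$, the equality
\[
\limsup_{n\to\infty}\frac{\log\|S_n(F)\|_2}{\log n}=1-\kappa(m,s)
\]
holds outside a set of first category.
\end{theorem}

\begin{corollary}\label{capacity}
The following properties of $N$ are equivalent.
\begin{itemize}
\item[(a)] $\Sigma$ has logarithmic capacity zero.
\item[(b)] For all Gaussian innovations, all $m\ge1$ and all $s>0$, Theorem \ref{upper} holds with $mb$ in place of $\kappa$.
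\item[(c)] There is an $m$ such that $n^{-1/2}S_n(F)$ is tight for all Gaussian innovations and all bounded H\"older continuous $F:\Hi\to\R$ of Hermite rank at least $m$.
\end{itemize}
\end{corollary}

We do not treat non-Gaussian innovations or spectra which touch the line $\re z=\frac12$. The limit laws in the boundary cases $\kappa=\frac12$ and $s=m\theta_*$ are also left open.

\section{Application: Convolution and multiplication operators}\label{appl}
We consider two models with spectrum $\Sigma=[\frac12+b,\frac12+d]$, where $0<b<d$.

The first is the operator $Nf=(\frac12+b)f+e^{-a|\cdot|}*f$ on $L_2(\R)$ with $a>0$, a translate of the example in \citet{D18}. Its Fourier multiplier is $\frac12+b+2a/(a^2+y^2)$, so $d=b+2/a$. We equip it with any analytic innovations.

The second is a process with space-varying memory in the sense of \citet{CR13}. On $\Hi=L_2(\Sigma)$ let $(Nf)(u)=uf(u)$, so that
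\[
X_k(u)=\sum_{j\ge0}(j+1)^{-u}\varepsilon_{k-j}(u),\qquad\text{and let}\quad E\varepsilon_0(u)\varepsilon_0(u')=e^{-(u-u')^2/2}.
\]
These innovations are analytic, with $v=1$ and $\phi_{i+1}(z)=e^{-z^2/2}z^i/\sqrt{i!}$ for $i\ge0$. Indeed, expansion in Legendre polynomials gives $\|P\|_\Sigma\le C(n+1)\|P\|_{L_2(\Sigma)}$ for polynomials of degree at most $n$, so $v$ is regular by Lemma \ref{regular}.

Let $\sn$ be Jacobi's elliptic sine and $\mathbf K$ the complete elliptic integral of the first kind, both with modulus $b/d$.

\begin{corollary}
In both models $\theta_*=1$ and
\[
\kappa(m,s)=mb\,\sn\Big(\frac sm\mathbf K\Big),\qquad 0<s\le m .
\]
For every $H$ with $\max\{\frac12,1-mb\}<H<1-\kappa(m,s)$ there is an $F\in C_b^s(\Hi,\R)$ of Hermite rank $m$ such that $n^{-H}\zeta_n(F)$ converges in distribution to the Hermite process of order $m$ and index $H$.
\end{corollary}

\begin{proof}
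The Schwarz--Christoffel map
\[
\psi(w)=\int_0^w\frac{d}{\sqrt{(b^2-t^2)(d^2-t^2)}}\,dt
\]
has the inverse $b\sn$. It maps the first quadrant onto a rectangle with base $[0,\mathbf K]$. The imaginary axis corresponds to the left side, $[b,d]$ to the right side, and the rest of the real half-line to the horizontal sides. By reflection, $\re\psi/\mathbf K$ extends to a bounded harmonic function on $\{\re w>0\}\setminus[b,d]$, with boundary values $0$ on the axis and $1$ on the slit. It therefore equals $\omega(\frac12+w)$.

In the first quadrant both factors under the root have argument in $(-\pi,0)$. Thus $\im\psi'>0$, and $\re\psi(x+\ii y)$ decreases in $y>0$. Consequently $M(x)=\psi(x)/\mathbf K$. This function is differentiable, and the supremum defining it is attained on the real axis. The formula for $\kappa$ follows, and Theorem \ref{anomalous} applies with $x=(1-H)/m$.
\end{proof}

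For an explicit case take $\Sigma=[\frac45,1]$ and $m=2$. Then $mb=\frac35$, so every functional of rank two with a Lipschitz derivative obeys the functional central limit theorem. The modulus is $\frac35$, and $\sn(\mathbf K/2)=(1+\frac45)^{-1/2}$ gives $\kappa(2,1)=1/\sqrt5$. Hence bounded Lipschitz functionals of rank two produce Rosenblatt limits of every index $\frac12<H<1-1/\sqrt5$, and their Hurst exponent never exceeds $1-1/\sqrt5$.

If $b>\frac12$, then $\sum_j\|j^{-N}\|_{op}<\infty$. Nevertheless every Hermite process, of any order and any index in $(\frac12,1)$, is the limit for some bounded H\"older functional of this one process. Finally, $\kappa(m,s)\le sb\mathbf K$ for all $m$. So for $s<1/(2b\mathbf K)$ no Hermite rank is large enough to guarantee the central limit theorem.

\section{Preliminary results}\label{prel}
All statements of this section are proved in the appendix. The first two concern $N$ alone.

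\begin{lemma}\label{potential}
We have $\omega(z)\to0$ as $\re z\to\frac12$ or $|z|\to\infty$. If $\Sigma$ has capacity zero, then $M=0$. Otherwise $0<M<1$, $M(0+)=0$, $M$ is convex, and $M(x)/x$ is strictly increasing. In both cases $\beta$ is continuous and $\kappa(m+1,s)>\kappa(m,s)$.
\end{lemma}

\begin{lemma}\label{regular}
There exists a regular vector. Moreover, $v$ is regular if for every $\eta>0$ there is a $C$ such that $\|P\|_\Sigma\le Ce^{\eta n}\|P(N)v\|$ for all $n$ and all polynomials $P$ of degree at most $n$.
\end{lemma}

The last condition is an operator form of the Bernstein--Markov inequality. Lower bounds of this kind for arbitrary operators go back to \citet{M92}.

Let $(e_j)_{j\ge1}$ be the standard basis of the real space $\ell^2$. To $c\in\ell^2$ we attach the Dirichlet series $\hat c(z)=\sum_{j\ge1}c_jj^{-z}$, which is holomorphic on $\Pi$, and we put
\[
[c]_\theta=\|\hat c(N)\|_{op}^\theta\,\|c\|^{1-\theta},\qquad0<\theta\le1 .
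\]
The next estimate is the source of the harmonic measure in the upper bounds. Simply inserting $c=e_j$ in its hypothesis would give only the decay $j^{-\theta(1/2+b)+o(1)}$.

\begin{proposition}\label{key}
Let $\Lambda$ be a linear map from $\ell^2$ into a Hilbert space with $\|\Lambda c\|\le[c]_\theta$ for all $c$.
\begin{itemize}
\item[(i)] If $0<\gamma<\beta(\theta)$, then $\|\Lambda e_j\|\le Cj^{-1/2-\gamma}$.
\item[(ii)] If $N$ is as in Theorem \ref{classical}, then $\theta_*<1$. If in addition $\theta>\theta_*$, there is an $\eta>0$ such that
\[
\|\Lambda(j^he_j)\|\le C,\qquad\|\Lambda(j^he_j-k^he_k)\|\le C\min\{j,k\}^{-\eta}.
\]
\end{itemize}
The constants do not depend on $\Lambda$, $j$ or $k$.
\end{proposition}

We turn to chaos expansions, for which we refer to \citet[Chapter 1]{N06}. Let $\hh=\ell^2\otimes\G$, where the first factor records the lag. Let $I_q$ be the multiple integrals over $\hh$ determined by $I_1(e_j\otimes e_i)=\xi_{1-j,i}$. The Hilbert--Schmidt operator
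\[
U:\hh\to\Hi,\qquad U(c\otimes e_i)=\hat c(N)v_i,
\]
satisfies $\langle X_0,y\rangle=I_1(U^*y)$. The maps $U$, $U^*$ and $I_q$ are extended complex-linearly when needed. Define $T_c:\hh\to\G$ by $T_c(c'\otimes g)=\langle c,c'\rangle g$, so that $\|T_c\|_{op}=\|c\|$. For $f\in\hh^{\otimes m}\otimes\V$ we write $f(j_1,\dots,j_m)=(T_{e_{j_1}}\otimes\dots\otimes T_{e_{j_m}}\otimes I)f$.

Let $F(X_0)=\sum_qI_q(f_q)$ with symmetric kernels $f_q\in\hh^{\otimes q}\otimes\V$. Smoothness of $F$ is used through the multilinear map
\[
\Phi(c_1,\dots,c_m)=\Big(\sqrt{q!}\,(T_{c_1}\otimes\dots\otimes T_{c_m}\otimes I)f_q\Big)_{q\ge m},
\]
which takes values in the Hilbert sum of the spaces $\G^{\otimes m}\otimes\hh^{\otimes(q-m)}\otimes\V$.

\begin{proposition}\label{smooth}
Let $F\in C^s(\Hi,\V)$, $m\ge1$ and $\theta=\min\{1,s/m\}$. Then, whatever the rank of $F$,
\[
\|\Phi(c_1,\dots,c_m)\|\le C\,[c_1]_\theta\cdots[c_m]_\theta .
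\]
\end{proposition}

The lower bounds start from the following quantitative analytic continuation.

\begin{proposition}\label{continuation}
Suppose that the innovations are analytic. Let $z_0\in\Pi$, $0<\theta<\omega(z_0)$ and $g=\sum_jj^{-z_0}e_j\otimes\phi(z_0)\in\hh_\C$. Then there are $y_l\in\Hi_\C$, $l\ge0$, with
\[
\|y_l\|\le C2^{l(1-\theta)},\qquad\|U^*y_l-g\|\le C2^{-l\theta}.
\]
\end{proposition}

The last two lemmas are versions of standard facts. For a centred, square-integrable, $\F_0$-measurable variable $Y$ with values in $\V$, we denote by $Y_k$ its shift by $k$ time steps. The associated sums and polygonal lines are $S_n(Y)$ and $\zeta_n(Y)$.

\begin{lemma}\label{sums}
Suppose that $\|E(Y_k\mid\F_0)\|_2=O(k^{-\gamma})$. If $0<\gamma<\frac12$, then $\big\|\sup_t\|\zeta_n(Y)(t)\|\big\|_2=O(n^{1-\gamma})$. If $\gamma>\frac12$, then $n^{-1/2}\zeta_n(Y)$ converges in distribution in $C([0,1],\V)$ to a possibly degenerate Brownian motion.
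\end{lemma}

\begin{lemma}\label{hermite}
Let $0<m(\re z-\frac12)<\frac12$, and let $f\in\hh^{\otimes m}\otimes\V$ be symmetric. Suppose that $(j_1\cdots j_m)^zf(j_1,\dots,j_m)$ is bounded and converges to $A$ as $\min_aj_a\to\infty$. Then
\[
n^{m(z-\frac12)-1}\zeta_n(I_m(f))\toD Z_{m,z,A}\qquad\text{in }C([0,1],\V).
\]
If $A\ne0$, then $\|Z_{m,z,A}(1)\|_2>0$.
\end{lemma}

\section{Proofs of the main results}\label{proofs}
Let $P_k$ be the projection of $\hh$ onto the lags $j>k$. If $Y=\sum_qI_q(f_q)$, then
\begin{equation}\label{cond}
\|E(Y_k\mid\F_0)\|_2^2\le\sum_qq!\,\|P_k^{\otimes q}f_q\|^2,
\end{equation}
with equality for symmetric kernels.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $F\in C^s(\Hi,\V)$ have any rank, and put $Y^{\ge m}=\sum_{q\ge m}I_q(f_q)$. Let $\theta=\min\{1,s/m\}$ and $0<\gamma<\kappa(m,s)=m\beta(\theta)$. By Proposition \ref{smooth}, we can apply Proposition \ref{key}(i) to the arguments of $\Phi$ one after another. This gives
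\[
\|\Phi(e_{j_1},\dots,e_{j_m})\|\le C(j_1\cdots j_m)^{-1/2-\gamma/m}.
\]
In \eqref{cond} we keep the projection $P_k$ in the first $m$ factors only, and obtain
\begin{equation}\label{decay}
\|E(Y^{\ge m}_k\mid\F_0)\|_2^2\le\sum_{j_1,\dots,j_m>k}\|\Phi(e_{j_1},\dots,e_{j_m})\|^2\le Ck^{-2\gamma}.
\end{equation}
If the rank is at least $m$, then $F(X_0)-EF(X_0)=Y^{\ge m}$. This proves the first assertion, and (i) and (ii) follow from Lemma \ref{sums}. For (iii) we use \eqref{decay} with $m+1$ in place of $m$ and with $\kappa(m,s)<\gamma<\min\{\frac12,\kappa(m+1,s)\}$. Such a $\gamma$ exists by Lemma \ref{potential}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classical}]
By Proposition \ref{key}(ii), $\theta_*<1$, and hence $\theta=\min\{1,s/m\}>\theta_*$. Put
\[
A(j_1,\dots,j_m)=(j_1\cdots j_m)^hf_m(j_1,\dots,j_m).
\]
Up to the factor $\sqrt{m!}$, this is the first component of $\Phi(j_1^he_{j_1},\dots,j_m^he_{j_m})$. We apply Propositions \ref{smooth} and \ref{key}(ii) to each argument. It follows that $A(\cdot)$ is bounded, and that it changes by at most $C\min\{j,k\}^{-\eta}$ when one argument is changed from $j$ to $k$. So it converges as $\min_aj_a\to\infty$, with the symmetric limit
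\begin{equation}\label{defA}
A=\lim_{j\to\infty}j^{mh}f_m(j,\dots,j).
\end{equation}
Lemma \ref{hermite} gives the limit of the $m$-th chaos. Since $\kappa(m,s)=mb$, the other chaoses are negligible by Theorem \ref{upper}(iii).
\end{proof}

For the remaining proofs we need bounded smooth substitutes for Wick products. Given $y_1,\dots,y_m\in\Hi$ and $\sigma\in\{-1,1\}^m$, let $y_\sigma=\sum_a\sigma_ay_a$ and
\[
\Psi[y_1,\dots,y_m]=(2\ii)^{-m}\sum_\sigma\sigma_1\cdots\sigma_m\exp\big(\ii\langle\,\cdot\,,y_\sigma\rangle+\tfrac12\|U^*y_\sigma\|^2\big).
\]
For vectors $y_a=y_a^0+\ii y_a^1$ in $\Hi_\C$ we set
\[
\Psi[y_1,\dots,y_m]=\sum_{\nu\in\{0,1\}^m}\ii^{\nu_1+\dots+\nu_m}\Psi[y_1^{\nu_1},\dots,y_m^{\nu_m}].
\]
Recall that $\exp(\ii I_1(g)+\frac12\|g\|^2)=\sum_q\ii^qI_q(g^{\otimes q})/q!$. The sum over $\sigma$ annihilates every tensor product in which some $y_a$ does not occur. Therefore
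\begin{equation}\label{wick}
\Psi[y_1,\dots,y_m](X_0)=I_m(U^*y_1\otimes\dots\otimes U^*y_m)+\text{chaoses of order}>m .
\end{equation}
If the norms $\|U^*y_a\|$ are bounded by a fixed constant, then for each $s>0$
\begin{equation}\label{psinorm}
\|\Psi[y_1,\dots,y_m]\|_{C_b^s}\le C\big(1+\max_a\|y_a\|\big)^s .
\end{equation}

\begin{proof}[Proof of Theorem \ref{anomalous}]
Let $g$ be the kernel of Proposition \ref{continuation}. We split $g$ into dyadic scales and build $F$ from those terms of $g^{\otimes m}$ in which all $m$ scales are comparable. This restriction yields smoothness close to $mM(x)$. We then show that the omitted terms have shorter memory.

\emph{Choice of the parameters.} Let $\theta_0=M(x)$, so that $\kappa(m,m\theta_0)=mx$. By Lemma \ref{potential} there is an $s_1\in(s,m\theta_0)$ with $\kappa(m+1,s_1)>mx$. Choose $0<\tau<\tau'<1$ with $m\theta_0\tau>s_1$, and put $x_+=x+u$ and $x_-=x-\tau'u$. Since $M'(x)>0$, we can fix $u>0$ so small that $x_\pm\in(0,b)$ and
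\[
\lambda:=\theta_0-M(x_-)-\tau\big(M(x_+)-\theta_0\big)>0 .
\]
Note that $x_++x_->2x$. Finally, choose $\eta>0$ so small that $2m\eta<\lambda$ and $M(x_+)+\eta\le1$, and that $\theta=\theta_0-\eta$ satisfies $m\theta\tau>s_1$.

\emph{Construction of $F$.} Take the vectors $y_l$ of Proposition \ref{continuation}, and put $y_{-1}=0$, $w_l=y_l-y_{l-1}$ and $g_l=U^*w_l$. Then
\[
g=\sum_{l\ge0}g_l,\qquad\|g_l\|\le C2^{-l\theta},\qquad\|w_l\|\le C2^{l(1-\theta)}.
\]
Let $\mathcal A$ be the set of tuples $\mathbf l=(l_1,\dots,l_m)$ of non-negative integers with $\min\mathbf l\ge\tau\max\mathbf l$. We define
\[
F=\sum_{\mathbf l\in\mathcal A}2^{-\theta(l_1+\dots+l_m)}\Psi[2^{\theta l_1}w_{l_1},\dots,2^{\theta l_m}w_{l_m}].
\]
There are at most $(L+1)^m$ terms with $\max\mathbf l=L$. By \eqref{psinorm}, each has $C_b^{s_1}$-norm at most $C2^{(s_1-m\theta\tau)L}$. So the series converges in $C_b^{s_1}\subset C_b^s$. By \eqref{wick},
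\begin{equation}\label{split}
F(X_0)=I_m(g^{\otimes m})-I_m(R)+Y^{\ge m+1},\qquad R=\sum_{\mathbf l\notin\mathcal A}g_{l_1}\otimes\dots\otimes g_{l_m}.
\end{equation}

\emph{The omitted terms.} For $m=1$ we have $R=0$, so let $m\ge2$. The coordinates of $T_cg_l$ are $\langle w_l,\hat c(N)v_i\rangle$. Hence, for every $\theta'\in(0,1]$,
\[
\|T_cg_l\|\le C\min\big\{2^{l(1-\theta)}\|\hat c(N)\|_{op},\,2^{-l\theta}\|c\|\big\}\le C2^{l(\theta'-\theta)}[c]_{\theta'} .
\]
For $\gamma\in\{x_-,x,x_+\}$ we take $\theta'=M(\gamma)+\eta$, so that $\gamma<\beta(\theta')$. Proposition \ref{key}(i), summed over the lags $j>k$, gives
\[
\|P_kg_l\|\le C2^{l(M(\gamma)-\theta_0+2\eta)}k^{-\gamma}.
\]
Let $\mathbf l\notin\mathcal A$ and $L=\max\mathbf l$. We use $\gamma=x_-$ for one largest index, $\gamma=x_+$ for one smallest index, which is less than $\tau L$, and $\gamma=x$ for the others. Then
\[
\prod_{a=1}^m\|P_kg_{l_a}\|\le C2^{-(\lambda-2m\eta)L}k^{-mx-(1-\tau')u}.
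\]
This is summable over $\mathbf l$, so $\|P_k^{\otimes m}R\|\le Ck^{-mx-(1-\tau')u}$.

\emph{Conclusion.} By \eqref{cond}, $I_m(R)$ satisfies the hypothesis of Lemma \ref{sums} with some exponent in $(mx,\frac12)$. The same holds for $Y^{\ge m+1}$, by \eqref{decay} and the choice of $s_1$. So the last two terms in \eqref{split} contribute $o(n^{1-mx})$, uniformly in $t$. Lemma \ref{hermite} applies to the first term with $A=\phi(z_0)^{\otimes m}\ne0$. Since the limit is not zero, the $m$-th chaos of $F(X_0)$ does not vanish, and the rank is exactly $m$. If $z_0$ is real, then so is $g$, and the same conclusions hold for $\re F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Write $\kappa=\kappa(m,s)$. The upper bound holds for every $F$ by Theorem \ref{upper}. For the lower bound it suffices to show, for each $H<1-\kappa$, that the bounded linear maps $F\mapsto n^{-H}S_n(F)$ from our Banach space into $L_2$ are not uniformly bounded. By the Banach--Steinhaus theorem, $\sup_nn^{-H}\|S_n(F)\|_2=\infty$ then holds outside a set of first category, and we let $H\uparrow1-\kappa$ along a sequence. Complex-valued test functions may be used, since we can pass to real and imaginary parts.

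Suppose first that $\kappa<mb$, so that $\Sigma$ has positive capacity. Choose a point $x\in(\kappa/m,b)$ at which $M$ is differentiable and for which $mx<\min\{\frac12,1-H\}$. Then $s<mM(x)$. Theorem \ref{anomalous} and Fatou's lemma provide an $F$ with $\liminf_nn^{mx-1}\|S_n(F)\|_2>0$, which is enough.

Now suppose that $\kappa=mb$. Choose $z_0\in\Sigma$ with $\re z_0=\frac12+b$. Since $\omega(z_0)=1$, Proposition \ref{continuation} applies with any $\theta<1$. For each $n$ it gives a vector $y$ with $\|U^*y-g\|\le C/n$ and $\|y\|\le Cn^{(1-\theta)/\theta}$. The function $F_n=\Psi[y,\dots,y]$ has rank at least $m$ and $\|F_n\|_{C_b^s}\le Cn^{s(1-\theta)/\theta}$. By \eqref{wick}, the orthogonality of the chaoses and Lemma \ref{hermite},
\[
\|S_n(F_n)\|_2\ge\|S_n(I_m(g^{\otimes m}))\|_2-C\ge C^{-1}n^{1-mb}
\]
for large $n$. It remains to take $\theta$ close to $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{capacity}]
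Under (a) we have $M=0$ and $\kappa(m,s)=mb$, which gives (b). Taking $m>1/(2b)$ in (b) gives (c). Suppose that (a) fails. Analytic innovations exist by Lemma \ref{regular}. For every $m$, Theorem \ref{anomalous} provides a bounded H\"older function $F$ of rank $m$ for which $n^{-1/2}S_n(F)$ is not tight. Its real or its imaginary part violates (c).
\end{proof}

\appendix
\section{Proofs of the preliminary results}
We use two facts from potential theory; see \citet{R95} and \citet{MP}. By Kakutani's theorem, planar Brownian motion $B$ started outside a compact set hits that set with positive probability if and only if the set has positive logarithmic capacity. The second fact is the two-constants theorem. Let $G$ be bounded and holomorphic on an open subset of $\Pi$ and continuous on its closure. If $B$ starts at a point $w$ of this set and leaves it at time $T$, then
\begin{equation}\label{two}
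\log|G(w)|\le E\log|G(B_T)|.
\end{equation}

\begin{proof}[Proof of Lemma \ref{potential}]
Let $\varphi$ map $\Pi$ conformally onto the unit disc, and choose $0<\rho<1$ with $|\varphi|\le\rho$ on $\Sigma$. Then $\omega\le\log|\varphi|/\log\rho$, which gives the first assertion. In particular $M(0+)=0$, and the supremum defining $M(x)$ is attained. If $\Sigma$ has capacity zero, then $M=0$ by Kakutani's theorem.

Suppose that the capacity is positive. The function $\omega$ is harmonic on the unbounded component of $\Pi\setminus\Sigma$, which contains the strip $0<\re z-\frac12<b$. It does not vanish identically there. Otherwise the strong Markov property, applied to the successive passages from $\partial\Delta$ to $\partial\Pi$, would show that Brownian motion started on $\partial\Delta$ never hits $\Sigma$. By the maximum principle, $0<\omega<1$ on that component, so $0<M<1$.

Let $0\le x_1<x_2<b$ and $M(0)=0$. Subtract from $\omega$ the affine function of $\re z$ which equals $M(x_a)$ on the line $\re z=\frac12+x_a$, $a=1,2$. The difference is bounded and harmonic between the two lines and non-positive on them. So it is non-positive between them, and $M$ is convex. The difference is not identically zero, since $\omega$ vanishes at infinity, and hence it is strictly negative inside. For $x_1=0$ this shows that $M(x)/x$ is strictly increasing.

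It follows that $\beta=M^{-1}$ on $(0,\theta_*)$ and $\beta=b$ elsewhere, so $\beta$ is continuous. The last assertion is clear if $M=0$. Otherwise let $\theta=s/m$, $x=\beta(\theta)$ and $t=m/(m+1)$. Then $M(tx)<tM(x-)\le t\theta$. Hence $\beta(t\theta)>tx$, which means that $\kappa(m+1,s)>\kappa(m,s)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{regular}]
Let $f$ be holomorphic on $\Pi$ with $\|f\|_\Delta=1$, and let $Q_n$ be its Taylor polynomial of degree $n$ at the centre of $\Delta$. By Cauchy's estimates and the holomorphic functional calculus, there is a $\rho\in(0,1)$, independent of $f$, such that
\[
\|f-Q_n\|_\Sigma+\|f(N)-Q_n(N)\|_{op}\le C\rho^n .
\]
A vector $v$ is regular as soon as, for every $\eta>0$,
\begin{equation}\label{suff}
\|f\|_\Sigma\le C_\eta e^{\eta n}\big(\|f(N)v\|+\rho^n\big),\qquad n\ge1,
\end{equation}
uniformly in $f$. To see this, take the least $n$ with $\rho^n\le\|f(N)v\|$, or let $n\to\infty$ if $f(N)v=0$. The condition in the lemma, applied to $Q_n$, gives \eqref{suff}.

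We turn to existence. For each $n\geq1$ there is a set $E_n\subset\partial\Sigma$ of at most $Cn$ points such that $\|P\|_\Sigma\le(n+1)\|P\|_{E_n}$ for all polynomials of degree at most $n$. If $\Sigma$ is finite, take $E_n=\Sigma$. Otherwise take $n+1$ points of $\partial\Sigma$ which maximize the modulus of the Vandermonde determinant. Their Lagrange basis polynomials are bounded by $1$ on $\partial\Sigma$, and hence on $\Sigma$.

Boundary points of a spectrum are approximate eigenvalues. So for each $z\in E_n$ there is a unit vector $y\in\Hi_\C$ with $\|(N-z)^*y\|\le\rho^n$. We have $f(N)-f(z)=(N-z)f_z(N)$, where $f_z(w)=(f(w)-f(z))/(w-z)$ and $\|f_z(N)\|_{op}\le C$. Thus, for any fixed $v$,
\begin{equation}\label{approxeig}
|f(z)|\,|\langle v,y\rangle|\le\|f(N)v\|+C\rho^n .
\end{equation}
Enumerate all these vectors as $y_1,y_2,\dots$ in order of increasing $n$. Those belonging to $E_n$ have index at most $Cn^2$. Let $u_l$ be the real or the imaginary part of $y_l$, chosen so that $\|u_l\|^2\ge\frac12$. Put $v=\sum_ll^{-2}\chi_lu_l$ with independent standard normal $\chi_l$. Then $\langle v,u_l\rangle$ is normal with standard deviation at least $l^{-2}/2$, so that $P(|\langle v,u_l\rangle|<l^{-4})\le Cl^{-2}$. By the Borel--Cantelli lemma, almost every realization of $v$ satisfies $\inf_ll^4|\langle v,y_l\rangle|>0$. For such a $v$, \eqref{approxeig} yields
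\[
\|f\|_\Sigma\le C n\big(\|f\|_{E_n}+\rho^n\big)\le Cn^9\big(\|f(N)v\|+\rho^n\big),
\]
which implies \eqref{suff}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
By composing $\Lambda$ with real linear functionals of norm one, we may assume that it is real-valued. We prove (i) in four steps.

\emph{Step 1: A contour.} We have $M(\gamma)<\theta$, and $\omega$ vanishes at infinity. So there is a positively oriented rectangle $\Gamma$ around $\Sigma$, with left side on the line $\re z=\frac12+\gamma$, and a number $\theta_1$ such that $\max_\Gamma\omega<\theta_1<\theta$. Let $\Sigma_\rho$ be the closed $\rho$-neighbourhood of $\Sigma$. A Brownian path stopped on $\partial\Pi$ is compact, and therefore $\omega_{\Sigma_\rho}\downarrow\omega$ as $\rho\downarrow0$. By Dini's theorem we can fix $\rho$ such that $\Sigma_{2\rho}$ lies inside $\Gamma$ and $\omega_{\Sigma_{2\rho}}<\theta_1$ on $\Gamma$. Put $V=\Sigma_\rho$ and $R=\max_\Gamma\re z$. Fix an integer $p\geq1$ and a number $\theta_2$ with $\theta_1+R/p<\theta_2<\theta$.

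\emph{Step 2: Reduction to measures.} The functional calculus gives $\|\hat c(N)\|_{op}\le C\|\hat c\|_V$. Hence, for every integer $l\ge0$,
\[
|\Lambda c|\le C\max\big\{2^{l(1-\theta)}\|\hat c\|_V,\,2^{-l\theta}\|c\|\big\}.
\]
We apply the Hahn--Banach theorem to the subspace $\{(\hat c|_V,c)\}$ of $C(V)\times\ell^2$. It gives a complex measure $\nu_l$ on $V$ and an $r_l\in\ell^2$ with
\[
\Lambda c=\int\hat c\,d\nu_l+\langle r_l,c\rangle,\qquad\|\nu_l\|\le C2^{l(1-\theta)},\qquad\|r_l\|\le C2^{-l\theta}.
\]
No real part is needed in front of the integral, because $V$ is symmetric and $\overline{\hat c(z)}=\hat c(\bar z)$. With $\nu_{-1}=0$ we have
\[
\Lambda e_j=\sum_{l\ge0}\int j^{-z}\,d(\nu_l-\nu_{l-1})(z).
\]
As a sequence in $j$, the $l$-th term has $\ell^2$-norm at most $C2^{-l\theta}$. It therefore suffices to prove the following claim.

Let $\mu$ be a measure on $V$ with $\|\mu\|\le1$, and let $g(x)=\int x^{-z}d\mu(z)$. If $\sum_j|g(j)|^2\le\delta^2$ with $0<\delta\le1$, then
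\begin{equation}\label{claim}
|g(j)|\le C\delta^{1-\theta_2}j^{-1/2-\gamma}.
\end{equation}
Indeed, apply this with $\delta=2^{-l}$ to $\mu=(\nu_l-\nu_{l-1})/(C2^{l(1-\theta)})$. The $l$-th term is then at most $C2^{-l(\theta-\theta_2)}j^{-1/2-\gamma}$, which is summable in $l$.

\emph{Step 3: From the integers to the half-line.} For $x\ge1$ we have $|g^{(p)}(x)|\le Cx^{-p-1/2}$. So on $[j,j+p]$ the function $g$ differs by at most $Cj^{-p-1/2}$ from a polynomial of degree less than $p$. Such a polynomial is controlled by its values at $p$ consecutive integers. Thus
\[
\sup_{j\le x\le j+1}|g(x)|\le C\Big(\max_{j\le k<j+p}|g(k)|+j^{-p-1/2}\Big).
\]
With $J=\lceil\delta^{-1/p}\rceil$ it follows that $\int_J^\infty|g|^2\,dx\le C\delta^2$. We also have $|g(x)|\le x^{-1/2-a}$, where $a=\min_V\re z-\frac12>0$. We use the Cauchy--Schwarz inequality for $x\le\delta^{-1/a}$ and this pointwise bound for larger $x$, and get
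\[
\int_J^\infty x^{-1/2}|g(x)|\,dx\le C\tilde\delta,\qquad\tilde\delta:=\delta\big(1+\log(1/\delta)\big)\le1 .
\]

\emph{Step 4: The Cauchy transform.} The function
\[
G(w)=\int\frac{J^{1/2-z}}{z-w}\,d\mu(z)
\]
is holomorphic off $V$ and bounded by $1/\rho$ off $\Sigma_{2\rho}$. On the line $\re w=\frac12$, Fubini's theorem gives $J^{w-1/2}G(w)=\int_J^\infty x^{w-1}g(x)\,dx$. Hence $|G|\le C\tilde\delta$ on that line. By \eqref{two}, applied on $\Pi\setminus\Sigma_{2\rho}$, we obtain $|G|\le C\tilde\delta^{1-\theta_1}$ on $\Gamma$. Cauchy's formula shows that
\begin{equation}\label{cauchy}
g(j)=-\frac1{2\pi\ii}\oint_\Gamma j^{-w}J^{w-1/2}G(w)\,dw .
\end{equation}
Therefore $|g(j)|\le CJ^R\tilde\delta^{1-\theta_1}j^{-1/2-\gamma}$. Since $J^R\le C\delta^{-R/p}$, this proves \eqref{claim} and hence (i).

\emph{Proof of} (ii). Let $\Sigma'=(\Sigma\setminus\{h\})\cup\{h+1\}$; the extra point only ensures that the set is non-empty. It is compact and lies strictly to the right of the line $\re z=h$. Let $\tilde M$ be the function $M$ associated with $\Sigma'$. The proof of Lemma \ref{potential} applies to it as well. Brownian motion does not hit points, so $\tilde M=M$ on $(0,b)$ and $\theta_*=\tilde M(b)<1$. If $\theta>\theta_*$, there is a $\gamma>b$ in the domain of $\tilde M$ with $\tilde M(\gamma)<\theta$.

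Carry out Step 1 for $\Sigma'$ and this $\gamma$, now requiring $\omega_{\Sigma'_{2\rho}}<\theta_1$ on $\Gamma\cup\{h\}$. This is possible because $\omega_{\Sigma'}(h)\le\theta_*$. Put $V=\Sigma'_\rho\cup\{h\}$. Since $h$ is a simple pole of the resolvent, $\|\hat c(N)\|_{op}\le C\|\hat c\|_V$ still holds, and Steps 2 and 3 are unchanged. In Step 4 we apply \eqref{two} to $(1-h/w)G(w)$. This function is holomorphic and uniformly bounded on $\Pi\setminus\Sigma'_{2\rho}$, and its value at $h$ is $-J^{1/2-h}\mu(\{h\})/h$. We obtain the same bound for $G$ on $\Gamma$ as before, and in addition $|\mu(\{h\})|\le C\delta^{1-\theta_2}$. The right-hand side of \eqref{cauchy} now equals $g(j)-\mu(\{h\})j^{-h}$. Summation over $l$ gives a number $a_\Lambda$ with $|a_\Lambda|\le C$ and
\[
|\Lambda e_j-a_\Lambda j^{-h}|\le Cj^{-1/2-\gamma}.
\]
This proves (ii) with $\eta=\gamma-b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{smooth}]
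Since $C^s\subset C^m$ for $s>m$, we may assume that $s=r+\alpha\le m$, so that $r+1\le m$. By homogeneity we may also assume that $\|c_a\|=1$ for all $a$. Put $\rho_a=\|\hat c_a(N)\|_{op}$. We use $r$ of the arguments for derivatives of $F$ and one for the H\"older condition.

Define $G:\Hi\to\G^{\otimes r}\otimes\V$ by
\[
G(x)=\Big(D^rF(x)\big[\hat c_1(N)v_{i_1},\dots,\hat c_r(N)v_{i_r}\big]\Big)_{i_1,\dots,i_r},
\]
with $G=F$ if $r=0$. Since $\sum_i\|v_i\|^2<\infty$,
\begin{equation}\label{holderG}
\|G(x)-G(y)\|\le C\rho_1\cdots\rho_r(1+\|x\|+\|y\|)^p\|x-y\|^\alpha .
\end{equation}
The coordinates of $G(X_0)$ are the iterated Malliavin derivatives of $F(X_0)$ in the directions $c_a\otimes e_{i_a}$. So $G(X_0)=\sum_qI_q(g_q)$ with
\[
g_{q-r}=\frac{q!}{(q-r)!}(T_{c_1}\otimes\dots\otimes T_{c_r}\otimes I)f_q,\qquad q\ge r .
\]

Let $P=T_{c_{r+1}}^*T_{c_{r+1}}$, the orthogonal projection of $\hh$ onto $c_{r+1}\otimes\G$. Let $X_0'$ be obtained from $X_0$ by replacing the Gaussian noise on the range of $P$ by an independent copy. Then $X_0'$ has the law of $X_0$, and $X_0-X_0'$ is centred Gaussian with
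\[
E\|X_0-X_0'\|^2=2\sum_i\|\hat c_{r+1}(N)v_i\|^2\le C\rho_{r+1}^2 .
\]
From \eqref{holderG}, H\"older's inequality and the equivalence of Gaussian moments we get
\[
E\|G(X_0)-G(X_0')\|^2\le C(\rho_1\cdots\rho_r\rho_{r+1}^\alpha)^2 .
\]
On the other hand, $G(X_0)$ and $G(X_0')$ are conditionally independent given the noise on the kernel of $P$. Their common conditional expectation has the kernels $(I-P)^{\otimes q}g_q$. Since $I-(I-P)^{\otimes q}\ge P\otimes I$,
\begin{align*}
\tfrac12E\|G(X_0)-G(X_0')\|^2&=\sum_{q\ge1}q!\big(\|g_q\|^2-\|(I-P)^{\otimes q}g_q\|^2\big)\\
&\ge\sum_{q\ge1}q!\,\|(P\otimes I)g_q\|^2\ge\|\Phi(c_1,\dots,c_m)\|^2 .
\end{align*}
The last step uses $(q!)^2/(q-r)!\ge q!$, and $\|T_{c_a}\|_{op}=1$ for $a>r+1$. Thus
\[
\|\Phi(c_1,\dots,c_m)\|\le C\rho_1\cdots\rho_r\rho_{r+1}^\alpha .
\]
The left-hand side is invariant under permutations of the $c_a$, because the $f_q$ are symmetric. The geometric mean of this bound over the $m$ cyclic permutations is $C(\rho_1\cdots\rho_m)^{s/m}$.
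\end{proof}

\begin{proof}[Proof of Proposition \ref{continuation}]
For $u=(u_{ji})\in\hh_\C$ let $f_u(z)=\sum_{j,i}u_{ji}j^{-z}\phi_i(z)$. This function is holomorphic on $\Pi$ and bounded by a multiple of $\|u\|$ on each compact subset. We have $Uu=f_u(N)v$ and $f_u(z_0)=(u,g)$, where $(\cdot,\cdot)$ is the complex bilinear extension of the inner product.

The half-plane $\Pi$ is exhausted by an increasing sequence of discs. So there is a closed disc $\Delta'\subset\Pi$, containing $\Delta$ and $z_0$ in its interior, such that Brownian motion from $z_0$ visits $\Sigma$ before $\partial\Delta'$ with probability $\theta_1>\theta$. By \eqref{two} and the regularity of $v$, used with the exponent $\theta/\theta_1$,
\[
|(u,g)|\le\|f_u\|_\Sigma^{\theta_1}\|f_u\|_{\Delta'}^{1-\theta_1}\le C\|Uu\|^\theta\|u\|^{1-\theta}\le C\max\big\{2^{l(1-\theta)}\|Uu\|,\,2^{-l\theta}\|u\|\big\}.
\]
For $z_0\in\Sigma$ the first inequality holds trivially with $\theta_1=1$. The Hahn--Banach theorem gives $y_l\in\Hi_\C$ and $r_l\in\hh_\C$ with $\|y_l\|\le C2^{l(1-\theta)}$, $\|r_l\|\le C2^{-l\theta}$ and $(u,g)=(Uu,y_l)+(u,r_l)$ for all $u$. This says that $g=U^*y_l+r_l$.
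\end{proof}

\begin{proof}[Proof of Lemma \ref{sums}]
For $j\ge0$ let $D_{k,j}=E(Y_k\mid\F_{k-j})-E(Y_k\mid\F_{k-j-1})$ and $d_j(Y)=\|D_{0,j}\|_2$. By orthogonality $\sum_{j\ge k}d_j(Y)^2\le Ck^{-2\gamma}$, and so
\[
\sum_{2^l\le j<2^{l+1}}d_j(Y)\le C2^{l(1/2-\gamma)}.
\]
For fixed $j$, the $D_{k,j}$ are martingale differences in $k$. We write $Y_k=\sum_{j<J}D_{k,j}+E(Y_k\mid\F_{k-J})$ and apply Doob's inequality, which gives
\[
\big\|\sup_t\|\zeta_n(Y)(t)\|\big\|_2\le2\sqrt n\sum_{j<J}d_j(Y)+CnJ^{-\gamma}.
\]
For $\gamma<\frac12$ take $J=n$. For $\gamma>\frac12$ let $J\to\infty$, which gives the finite bound $2\sqrt n\sum_jd_j(Y)$.

In the second case let $Y^{(l)}$ be the conditional expectation of $Y$ given the $\xi_{k,i}$ with $-l\le k\le0$, projected onto the first $l$ vectors of an orthonormal basis of $\V$. The map $Y\mapsto Y^{(l)}$ is an orthogonal projection which commutes with every $E(\,\cdot\mid\F_k)$. Hence $d_j(Y-Y^{(l)})\le\min\{d_j(Y),\|Y-Y^{(l)}\|_2\}$. By dominated convergence,
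\[
\lim_{l\to\infty}\sup_nn^{-1/2}\big\|\sup_t\|\zeta_n(Y-Y^{(l)})(t)\|\big\|_2=0 .
\]
The sequence $(Y_k^{(l)})_k$ is stationary, square-integrable, $l$-dependent and finite-dimensional. So $n^{-1/2}\zeta_n(Y^{(l)})$ converges to a Brownian motion, by Donsker's theorem for such sequences \citep[Section 20]{B68}. By the last display, the laws of these Brownian motions form a Cauchy sequence in the Prokhorov metric. Their limit is again the law of a Brownian motion, and it is the limit law of $n^{-1/2}\zeta_n(Y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hermite}]
For each $n$ we realize the noise as $\xi_{k,i}=\sqrt n\,(W_i(\frac kn)-W_i(\frac{k-1}n))$. Note that $\zeta_n(Y)(t)=n\int_0^tY_{\lceil nu\rceil}\,du$. So the normalized process at time $t$ is the multiple integral, with respect to the $W_i$, of the kernel
\[
\int_0^tn^{mz}f(j_1,\dots,j_m)\,du,\qquad j_a=\lceil nu\rceil-\lceil nx_a\rceil+1,
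\]
where $f=0$ unless all $j_a\ge1$. The integrand converges almost everywhere to $A\prod_a(u-x_a)_+^{-z}$. Let $\sigma=\re z\in(\frac12,1)$. Since $j_a\ge1$ implies $j_a\ge n|u-x_a|$, the integrand is bounded in norm by $C\prod_a|u-x_a|^{-\sigma}$. For $t<t'$,
\begin{align*}
\int_{\R^m}\Big(\int_t^{t'}\prod_a|u-x_a|^{-\sigma}du\Big)^2dx
&=C\int_t^{t'}\!\!\int_t^{t'}|u-u'|^{m(1-2\sigma)}\,du\,du'\\
&=C|t'-t|^{2-m(2\sigma-1)}.
\end{align*}
Dominated convergence therefore gives convergence in mean square for each $t$. The last exponent exceeds $1$, so Kolmogorov's criterion controls the moduli of continuity uniformly in $n$. This proves convergence in $C([0,1],\V)$.

Finally, for $x\in[-2R,-R]^m$ we have
\[
\int_0^1\prod_a(u-x_a)^{-z}du=\prod_a|x_a|^{-z}\,\big(1+O(1/R)\big).
\]
Hence the symmetric kernel of $Z_{m,z,A}(1)$ is not zero when $A\ne0$.
\end{proof}

\end{document}
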